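\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rz}{\mathcal{R}}
\newcommand{\Fb}{F_{\mathrm{blk}}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{datainput}{Data Input}

\title{Quantum Online Portfolio Optimization with Expiring Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

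\begin{document}
\maketitle

\begin{abstract}
The quantum online portfolio algorithm of Lim and Rebentrost is quadratically faster than its classical counterpart in the number $n$ of assets, but it keeps the price oracles of all $T$ trading days. We ask how many oracles must be kept. The investor may hold any $W$ of them at a time, chosen adaptively, and has unlimited quantum workspace. For $\log n\ll W\le T=n^{o(1)}$, we determine the optimal regret at every run time exponent from $1/2$ up to $1$. Our bounds always agree within a factor $\sqrt2$. They agree in the leading constant if $W=o(T)$ or if the price relatives lie in $[1/33,1]$. With the full quadratic speedup, the regret is at least that of restarting every $W$ days. Smaller speedups need less history: an investor who keeps a fraction $\alpha$ of the oracles can attain the optimal regret, leading constant included, in time $n^{1-\alpha/(2(2-\sqrt\alpha)^2)+o(1)}$, and this exponent is optimal. The transaction cost of our algorithms does not depend on $n$.
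\end{abstract}

\section{Introduction}

\subsection{Online portfolio optimization}
An online investor divides wealth among $n$ assets on each of $T$ days, before that day's returns are known. The benchmark is the best constantly rebalanced portfolio in hindsight \cite{Cover}, and the regret is the shortfall in average logarithmic growth. If all price relatives lie in $[r,1]$, the exponentiated gradient algorithm of Helmbold \textit{et al.}~\cite{Helmbold} has regret at most $\frac1r\sqrt{\frac{\log n}{2T}}$ and runs in time $O(Tn)$. Lim and Rebentrost~\cite{LR} obtain regret of the same order in quantum time $\tilde O(T^3\sqrt{n/r})$. They invest in a small sample of the assets, so their transaction cost does not grow with $n$.

\subsection{The cost of keeping oracles}
The two algorithms treat the past differently. The classical one reads each price vector once and discards it. The quantum one has no time to write down $n$ weights. It recomputes them in superposition from the oracles of all earlier days, so each oracle must stay available until the end. Lim and Rebentrost point out that implementing these oracles by QRAM takes $O(Tn)$ space, and they identify the oracles as a practical bottleneck.

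This raises the question of how much of the speedup survives when only $W<T$ oracles can be kept. Restarting every $W$ days preserves the speedup and multiplies the regret by about $\sqrt{T/W}$. An investor has several ways of trying to do better. Promising assets can be listed before an oracle is dropped, the days to keep can be chosen after inspecting them, and old data can be carried forward in quantum states.

\subsection{Our work}
We answer the question for horizons $T=n^{o(1)}$, the regime in which the run time of Ref.~\cite{LR} is $n^{1/2+o(1)}$. Write the time budget as $n^{1-\kappa/2+o(1)}$ with $\kappa\in(0,1]$, so that $\kappa=1$ is the full quadratic speedup. Let $\alpha=W/T$, and define
\begin{equation}\label{eq:defs}
\sigma^2=\frac{(1-r)^2}{4r},\qquad
\Rz=\sigma\sqrt{\frac{2\log n}{T}},\qquad
\kappa_0(\alpha)=\frac{\alpha}{(2-\sqrt\alpha)^2},
\end{equation}
\begin{equation}\label{eq:F}
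F(\kappa,\alpha)=
\begin{cases}
1, & \kappa\le\kappa_0(\alpha),\\[1mm]
\sqrt{\dfrac{\kappa}{\alpha}}+\dfrac{1-\kappa}{4}\sqrt{\dfrac{\alpha}{\kappa}}, & \kappa\ge\kappa_0(\alpha).
\end{cases}
\end{equation}
Our main result is that the optimal expected regret against an oblivious market is
\[
(1+o(1))\,F(\kappa,\alpha)\,\Rz
\]
whenever $r\ge1/33$ or $W=o(T)$. For $W=T$ we have $F=1$, so $F$ is the price of dropping oracles.

We first give an algorithm that combines many exponentiated gradient learners (Algorithm~\ref{alg}) and prove a convergence theorem for it (Theorem~\ref{thm:conv}). Before a learner loses its oracles, it uses quantum search to list the roughly $n^{1-\kappa}$ assets that have done best, and it follows these classically from then on. Keeping consecutive blocks of days gives the factor
\[
\Fb(\kappa,\alpha)=\sqrt{1+\kappa(\lceil1/\alpha\rceil-1)}\le\sqrt2\,F(\kappa,\alpha)
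\]
for every $r$, even against adaptive markets (Theorem~\ref{thm:block}). Keeping a random sample of the past gives the factor $F$ (Theorem~\ref{thm:res}). Finally, we show that no quantum algorithm improves on $F$ (Theorem~\ref{thm:lower}). Table~\ref{tab} collects the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Name & Oracles kept & Regret & Run time\\ \hline
Classical \cite{Helmbold} & $1$ & $\frac1r\sqrt{\frac{\log n}{2T}}$ & $n^{1+o(1)}$\\ \hline
Quantum \cite{LR} & $T$ & $\frac{12}r\sqrt{\frac{\log n}{2T}}$ & $n^{1/2+o(1)}$\\ \hline
Block plan (Thm.~\ref{thm:block}) & $W$ & $(1+o(1))\Fb\Rz$ & $n^{1-\kappa/2+o(1)}$\\ \hline
Reservoir plan, $r\ge\frac1{33}$ (Thm.~\ref{thm:res}) & $W$ & $(1+o(1))F\Rz$ & $n^{1-\kappa/2+o(1)}$\\ \hline
Lower bound (Thm.~\ref{thm:lower}) & $W$ & $(1-o(1))F\Rz$ & $n^{1-\kappa/2+o(1)}$\\ \hline
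\end{tabular}
\caption{Bounds under Assumption~\ref{ass:regime}. Here $\Rz=\frac{1-r}{\sqrt r}\sqrt{\frac{\log n}{2T}}$. The last three rows concern expected regret, and the lower bound charges only for queries.}\label{tab}
\end{table}

The formula for $F$ comes from a market with two phases. In the first phase a few assets have a small edge, for which any $W$ days give a likelihood ratio just below $n^\kappa$. We show that this cannot be detected within the budget, although the whole phase may contain overwhelming evidence. In the last $s$ days the edge increases, and contributes a further ratio just below $n^{1-\kappa}$. The product is still too small to single out one asset among $n$. The total edge is about
\[
\sigma\sqrt{2\log n}\,\Big((T-s)\sqrt{\kappa/W}+\sqrt{(1-\kappa)s}\Big),
\]
and maximizing over $s$ gives the second line of Eq.~\eqref{eq:F}.

\subsection{Related work}
The closest work is Ref.~\cite{LR}, together with the quantum Hedge algorithms of Rebentrost \textit{et al.}~\cite{Hedge}. Quantum solvers for zero-sum games \cite{vAG,Bouland,Gao} implement multiplicative weights with a better dependence on the number of rounds. All of these algorithms can query the data of every earlier round.

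At the other extreme, Regev and Schiff~\cite{RS} show that a randomly failing oracle destroys the speedup for search. Buchholz, K\"ubler and Sch\"olkopf~\cite{BKS} extend this to best arm identification when every query sees fresh rewards. They also show that the speedup in $n$ returns when all reward oracles can be reused. Our model lies between these two cases, since an oracle can be reused freely until it is dropped. We are not aware of an earlier bound that relates the number of retained oracles to run time and regret.

Classical online learning with small working memory is studied in Refs.~\cite{SWXZ,PZ,PR}, and regret over sliding windows in Ref.~\cite{BGWWZ}. These works limit the learner's memory, which is free in our lower bound. The idea of promoting experts who beat a short-horizon learner to a long-lived pool appears in the work of Peng and Rubinstein~\cite{PR}, and our watchlists are a version of it. We also use specialist experts \cite{FSSW,BM} and a form of reservoir sampling \cite{Vitter}.

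The lower bound is a hybrid argument in the tradition of Ref.~\cite{BBBV}, ordered by the times at which oracles are dropped. Lemma~\ref{lem:record} adapts the multiplicative adversary method \cite{Spalek} and the recording of queries \cite{Zhandry,HM}. Paying for adaptive choices with an exponential bound is familiar from time-space tradeoffs \cite{KSW}.

\section{Preliminaries}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\one[\cdot]$ for the indicator of an event. Logarithms are natural, and $L=\log n$. For a probability vector $p$ and a vector $g$, the symbols $\E_p g$ and $\Var_p g$ denote the mean and variance of $g_i$ when $i\sim p$. Asymptotic notation refers to $n\to\infty$. Implied constants may depend on the fixed parameters $r$ and $\kappa$, and $\tilde O$ hides powers of $\log n$. Standard inequalities are collected in Appendix~\ref{app}.

\subsection{The computational model}
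We use the circuit model of Ref.~\cite{LR}, in which gates, arithmetic operations and oracle calls have unit cost and rounding is ignored. Quantum access to a vector $v$ is the unitary $U_v\ket i\ket z=\ket i\ket{z\oplus v_i}$. Intermediate measurements are allowed. The workspace may have any finite size, and it stays coherent from day to day. Bounds on run time and queries hold in the worst case and are totals over all days.

\section{The online portfolio framework with expiring oracles}

On day $t\in[T]$ the algorithm outputs a classical description of a probability vector $w^{(t)}$ on $[n]$. The market then reveals price relatives $\rho^{(t)}\in[r,1]^n$. The regret is $LS^*-LS$, where
\[
LS=\frac1T\sum_{t=1}^T\log\big(w^{(t)}\cdot\rho^{(t)}\big),\qquad
LS^*=\max_u\frac1T\sum_{t=1}^T\log\big(u\cdot\rho^{(t)}\big),
\]
and $u$ ranges over probability vectors. Its absolute value is at most $\log(1/r)$. An \emph{oblivious} market fixes all price relatives in advance. An \emph{adaptive} market may choose $\rho^{(t)}$ after seeing $w^{(1)},\dots,w^{(t-1)}$. Our results hold with or without the normalization $\max_i\rho^{(t)}_i=1$ of Ref.~\cite{LR}. As in that work, each investment in an asset incurs a fee $C$, which is counted separately from the regret.

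\begin{datainput}[Expiring oracles]\label{input}
Let $A_0=\emptyset$. At the end of day $t$ the algorithm selects a \emph{cache} $A_t\subseteq A_{t-1}\cup\{t\}$ with $|A_t|\le W$. The selection is classical and may depend on all earlier measurement outcomes. Until the next selection, the algorithm may query $U_{\rho^{(t')}}$ for $t'\in A_t$, also in a controlled way and in superposition over $t'$.
\end{datainput}

\begin{assumption}\label{ass:regime}
The numbers $r\in(0,1)$ and $\kappa\in(0,1]$ are fixed. The integers $W\le T$ depend on $n$ and satisfy $\log n=o(W)$ and $\log T=o(\log n)$. All these parameters are known to the algorithm.
\end{assumption}

The assumption is in force throughout. We record a property of $F$. In terms of $z=\sqrt{\kappa/\alpha}$, the second line of Eq.~\eqref{eq:F} is $(1-\alpha/4)z+1/(4z)$. This function is strictly convex and equals $1$ at $z=1/(2\pm\sqrt\alpha)$. Hence the two lines agree at $\kappa_0$, and $F>1$ exactly when $\kappa>\kappa_0$. Since $\alpha/4\le\kappa_0\le\alpha$, we obtain
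\begin{equation}\label{eq:Fprop}
F\ge\max\{1,\sqrt{\kappa/\alpha}\},\qquad \Fb^2\le1+\kappa/\alpha\le1+F^2 .
\end{equation}

For the upper bounds, define the excess returns
\[
g^{(t)}_i=\frac{\rho^{(t)}_i}{w^{(t)}\cdot\rho^{(t)}}-1,\qquad G^{(t)}_i=\sum_{t'\le t}g_i^{(t')} .
\]
Then $|g_i^{(t)}|\le1/r$. If $u$ attains $LS^*$, the inequality $\log x\le x-1$ gives
\begin{equation}\label{eq:lin}
T(LS^*-LS)\le\sum_{i=1}^n u_iG_i^{(T)} .
\end{equation}

\subsection{The watchlist algorithm}
The algorithm runs several exponentiated gradient learners, which we call \emph{scouts}. Up to its deadline, a scout considers all assets and learns from a subset of the days. After its deadline, it learns from every day but considers only the assets on its \emph{watchlist}.

\begin{defn}[Plan]\label{def:plan}
A plan consists of a set $J$ of at most $T+1$ scouts and two rates $\eta\le\eta'\le2\eta$ with
\begin{equation}\label{eq:rates}
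\sigma^2(\eta'-\eta)^2\le4\eta\eta',\qquad \eta=\Omega\big(\sqrt{L/T}\big),\qquad\eta=O\big(\sqrt{L/W}\big).
\end{equation}
Each scout $j$ has a deadline $\tau_j\in[T]$ and, for each day $t$, a rate $\eta_{j,t}\in[\eta,\eta']$ and a recording probability $a_{j,t}\in[0,1]$. We require that $a_{j,t}=1$ for $t>\tau_j$, and that on every day some $a_{j,t}$ is positive.
\end{defn}

We use the parameters
\[
\theta=\Big(\frac LW+\frac{\log T}L\Big)^{1/2},\qquad\beta=\sqrt\theta,\qquad H=\frac{\kappa L}{\eta}+\frac{\sigma^2\eta W}2 .
\]
Assumption~\ref{ass:regime} and Eq.~\eqref{eq:rates} give
\begin{equation}\label{eq:small}
\beta=o(1),\qquad\eta=O(\theta),\qquad\sqrt{(\log T)/T}=O(\theta\eta),\qquad(\log T)/\theta\le\theta L .
\end{equation}
Let $\xi_{j,t}\in\{0,1\}$ indicate whether scout $j$ records day $t$, and put
\[
X^{(t)}_{j,i}=\sum_{t'\le t}\xi_{j,t'}\eta_{j,t'}g_i^{(t')},\qquad
Y_{j,i}=\sum_{t\le\tau_j}\xi_{j,t}g_i^{(t)},\qquad
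K_j=\{1\}\cup\{i:Y_{j,i}\ge H\}.
\]
The set $K_j$ is the watchlist, and asset $1$ is included only to make it nonempty. Let $K_j^{(t)}=[n]$ for $t\le\tau_j$ and $K_j^{(t)}=K_j$ for $t>\tau_j$. On day $t$, scout $j$ proposes the distribution $p_j^{(t)}$ on $K_j^{(t)}$ with weights proportional to $\exp(X_{j,i}^{(t-1)})$. Its score for that day is
\begin{equation}\label{eq:score}
\lambda_{j,t}=\log\E_{p_j^{(t)}}\exp\big(\eta_{j,t}g^{(t)}\big)-\frac{\sigma^2+\beta}2\,\eta_{j,t}^2 .
\end{equation}
Algorithm~\ref{alg} mixes the proposals according to estimates of their past scores. We first analyze it as a random process, and implement it in Section~\ref{sec:quantum}. It buys at most $T$ assets per day, so its transaction cost is $O(T^2C)$.

\begin{algorithm}[h]
\caption{Watchlist Online Portfolio Optimization Algorithm}\label{alg}
\begin{algorithmic}[1]
\Require $n,T,W,r,\kappa$ and a plan.
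\State Set $\Lambda_j\gets0$ for all $j\in J$.
\For{$t=1$ to $T$}
\State Define probability vectors on $J$ by $q_j\propto a_{j,t}\eta_{j,t}e^{\theta\Lambda_j}$ and $\pi_j\propto q_j(1+\sigma^2\eta_{j,t})$.
\State Draw $T$ independent samples from $\sum_j\pi_jp_j^{(t)}$. Let $w^{(t)}$ be their empirical distribution.
\State For each $j$, draw $T$ further independent \emph{test samples} from $p_j^{(t)}$.
\State Invest according to $w^{(t)}$. At the end of the day, compute $w^{(t)}\cdot\rho^{(t)}$.
\State Compute $\tilde\lambda_{j,t}$ from Eq.~\eqref{eq:score}, with the mean taken over the test samples of $j$.
\State Draw $\zeta_t$ uniformly from $(0,1]$, and set $\xi_{j,t}\gets\one[\zeta_t\le a_{j,t}]$ for all $j$.
\State Set $\Lambda_j\gets\Lambda_j+\xi_{j,t}\tilde\lambda_{j,t}$ for all $j$. For each $j$ with $\tau_j=t$, list $K_j$.
\EndFor
\Ensure The portfolios $w^{(1)},\dots,w^{(T)}$.
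\end{algorithmic}
\end{algorithm}

\subsection{Convergence theorem for the scouts}
The excess returns can have variance above $\sigma^2$ under a single proposal. The next lemma shows that the tilt from $q$ to $\pi$ compensates for this on average. It is the only place where the first condition in Eq.~\eqref{eq:rates} is used. We drop the index $t$.

\begin{lem}[Mixing]\label{lem:mix}
Let $h_j=\E_{p_j}g$ and $h_\pi=\sum_j\pi_jh_j$. Then
\[
\sum_jq_j\frac{\lambda_j}{\eta_j}\le-\frac{\beta\eta}2+O\big(\eta^2+|h_\pi|\big).
\]
\end{lem}
\begin{proof}
Let $p$ be any distribution on $[n]$. From $(1-\rho_i)(\rho_i-r)\ge0$ we get
\[
\E_p\rho^2\le(1+r)\E_p\rho-r\le\frac{(1+r)^2}{4r}(\E_p\rho)^2=(1+\sigma^2)(\E_p\rho)^2 .
\]
As $1+g$ is a multiple of $\rho$, this gives
\begin{equation}\label{eq:var}
\Var_pg\le\sigma^2(1+\E_pg)^2 .
\end{equation}
Let $V_j=\Var_{p_j}g$, $\bar\eta=\sum_jq_j\eta_j$, $\omega_j=q_j\eta_j/\bar\eta$, $h_q=\sum_jq_jh_j$ and $h_\omega=\sum_j\omega_jh_j$. Eq.~\eqref{eq:var} for the mixture $\sum_j\omega_jp_j$, together with the law of total variance, yields
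\[
\E_\omega V+\Var_\omega h\le\sigma^2(1+h_\omega)^2 .
\]
Since $g$ is bounded, Taylor expansion gives $\lambda_j/\eta_j=h_j+\eta_j(V_j-\sigma^2-\beta)/2+O(\eta^2)$. Therefore
\begin{equation}\label{eq:mix}
\sum_jq_j\frac{\lambda_j}{\eta_j}\le\big(h_q+\sigma^2\bar\eta h_\omega\big)+\frac{\bar\eta}2\big(\sigma^2h_\omega^2-\Var_\omega h\big)-\frac{\beta\eta}2+O(\eta^2).
\end{equation}
The first bracket equals $(1+\sigma^2\bar\eta)h_\pi$. In particular, $h_q=O(\eta+|h_\pi|)$.

For the second bracket, note that $h_q-h_\omega=\sum_j\omega_j(\bar\eta/\eta_j-1)(h_j-h_\omega)$. By Cauchy--Schwarz, Fact~\ref{fact:kant} and Eq.~\eqref{eq:rates},
\[
(h_q-h_\omega)^2\le\Big(\bar\eta\sum_j\frac{q_j}{\eta_j}-1\Big)\Var_\omega h\le\frac{(\eta'-\eta)^2}{4\eta\eta'}\Var_\omega h\le\frac{\Var_\omega h}{\sigma^2}.
\]
So the second bracket is at most $\sigma^2\big(h_\omega^2-(h_\omega-h_q)^2\big)=O(|h_q|)$. Substituting into Eq.~\eqref{eq:mix} proves the lemma.
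\end{proof}

\begin{theorem}[Convergence theorem]\label{thm:conv}
For every plan and every adaptive market, with probability $1-O(1/T)$ the following holds for all $j\in J$ and $t\in[T]$:
\begin{equation}\label{eq:conv}
\log\sum_{i\in K_j^{(t)}}\exp\big(X_{j,i}^{(t)}\big)\le(1+O(\beta))\Big(L+\frac{\sigma^2}2\sum_{t'\le t}\xi_{j,t'}\eta_{j,t'}^2\Big).
\end{equation}
\end{theorem}
\begin{proof}
Given the earlier days and $\rho^{(t)}$, the samples of day $t$ are independent. Apply Fact~\ref{fact:hoeff} to the average $w^{(t)}\cdot\rho^{(t)}$. Then condition on $w^{(t)}$ and apply it to each test average, whose terms lie in an interval of length $O(\eta)$ around $1$. Each of these averages is within $\sqrt{2(\log T)/T}$ times the length of its range from its mean, except with probability $2T^{-4}$. Call the day \emph{accurate} if all of them are. All days are accurate with probability $1-O(1/T)$. On an accurate day, Eq.~\eqref{eq:small} gives
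\begin{equation}\label{eq:acc}
|h_\pi|=O(\theta\eta),\qquad|\tilde\lambda_{j,t}-\lambda_{j,t}|=O(\theta\eta^2)\quad\text{for all }j.
\end{equation}

Let $\Psi_t$ be the value of $\sum_je^{\theta\Lambda_j}$ after day $t$. Condition on everything that precedes the draw of $\zeta_t$, and suppose that day $t$ is accurate. The expectation of $\Psi_t-\Psi_{t-1}$ is $\sum_ja_{j,t}e^{\theta\Lambda_j}(e^{\theta\tilde\lambda_{j,t}}-1)$, which is a positive multiple of
\[
\sum_jq_j\frac{e^{\theta\tilde\lambda_{j,t}}-1}{\theta\eta_{j,t}}
=\sum_jq_j\frac{\lambda_{j,t}}{\eta_{j,t}}+O(\theta\eta)\le-\frac{\beta\eta}2+O(\theta\eta).
\]
Here we used $\tilde\lambda_{j,t}=O(\eta)$, Eq.~\eqref{eq:acc} and Lemma~\ref{lem:mix}. The right-hand side is negative for large $n$, because $\theta=\beta^2$. Hence $\Psi_t\cdot\one[\text{days }1,\dots,t\text{ are accurate}]$ is a nonnegative supermartingale that starts at $|J|$. By Fact~\ref{fact:ville}, with probability $1-O(1/T)$ all days are accurate and
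\[
\Lambda_j\le\frac{\log(|J|T)}\theta=O(\theta L)\qquad\text{for all $j$, at all times.}
\]

The left-hand side of Eq.~\eqref{eq:conv} equals $L$ at $t=0$. It does not increase when $[n]$ is replaced by $K_j$. Apart from this replacement, it changes on day $t$ by $\xi_{j,t}\big(\lambda_{j,t}+(\sigma^2+\beta)\eta_{j,t}^2/2\big)$. Sum these changes, replace $\lambda$ by $\tilde\lambda$ using Eq.~\eqref{eq:acc}, and insert the bound on $\Lambda_j$.
\end{proof}

\subsection{The quantum implementation}\label{sec:quantum}
We need two standard subroutines; see Refs.~\cite{LR,vAGN} for sharper versions. They rest on amplitude amplification \cite{BHMT} and on maximum finding, which locates the largest of $N$ values with failure probability $\delta$ using $O(\sqrt N\log(1/\delta))$ evaluations \cite{DH}.

\begin{lem}[Sampling and listing]\label{lem:sub}
Given quantum access to $v\in\mathbb R^n$, the following tasks can be performed with error probability $n^{-2}$.
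\begin{enumerate}[(i)]
\item Sample $i$ with probability proportional to $e^{v_i}$, using $\tilde O(\sqrt n)$ calls and gates.
\item Given $H$ and an integer $1\le k\le n$, list $\{i:v_i\ge H\}$ or report that it has more than $k$ elements, using $\tilde O(\sqrt{nk})$ calls and gates.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Find $v_{\max}$. In the uniform superposition, flag $\ket i$ with amplitude $e^{(v_i-v_{\max})/2}$. The flag has probability at least $1/n$. Amplify it and measure.

(ii) Split $[n]$ into $k$ intervals of length at most $\lceil n/k\rceil$. In each interval, repeatedly find the smallest qualifying index beyond the last one found, until none remains. Stop if $k+1$ indices have been found in total. This takes at most $2k+1$ searches, each of cost $\tilde O(\sqrt{n/k})$.
\end{proof}

The cache consists of the current day and of the days that some scout still needs:
\begin{equation}\label{eq:cache}
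A_t=\{t\}\cup\{t'<t:\ \xi_{j,t'}=1\text{ for some $j$ with }\tau_j\ge t\}.
\end{equation}
Clearly $A_t\subseteq A_{t-1}\cup\{t\}$. We call a plan \emph{feasible} if it has two properties.
\begin{enumerate}[(a)]
\item With probability $1-O(1/T)$, we have $|A_t|\le W$ for all $t$.
\item Each scout has the same deadline and recording probabilities as some scout, possibly itself, that uses the rate $\eta$ up to its deadline.
\end{enumerate}

\begin{lem}[Run time]\label{lem:impl}
For every feasible plan there is a quantum algorithm that obeys Data Input~\ref{input}, runs in time $n^{1-\kappa/2+o(1)}$, and can be coupled to agree with Algorithm~\ref{alg} with probability $1-O(1/T)$.
\end{lem}
\begin{proof}
Suppose that the events in (a) and in Theorem~\ref{thm:conv} hold. Let $j$ use the rate $\eta$ up to its deadline. The days it has recorded by then all lie in $A_{\tau_j}$, so there are at most $W$ of them. Eq.~\eqref{eq:conv} at $t=\tau_j$ gives
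\[
(|K_j|-1)\,e^{\eta H}\le\exp\big((1+O(\beta))(L+\sigma^2\eta^2W/2)\big).
\]
Since $\eta H=\kappa L+\sigma^2\eta^2W/2$ and $\eta^2W=O(L)$, we get $|K_j|-1\le n^{1-\kappa+O(\beta)}$. For large $n$ this is at most $k:=\lceil n^{1-\kappa+\sqrt\beta}\rceil\le n$. By (b), the same bound holds for every scout.

The implementation stores the numbers $w^{(t)}\cdot\rho^{(t)}$ and $\xi_{j,t}$ classically. Up to the deadline of $j$, it can then compute $X^{(t)}_{j,i}$ and $Y_{j,i}$ in superposition over $i$, with $O(W)$ queries to the cache and $\tilde O(W)$ gates. It draws the $O(T^3)$ samples with Lemma~\ref{lem:sub}(i) and builds the watchlists with Lemma~\ref{lem:sub}(ii). After the deadline of $j$, it keeps the values $X_{j,i}^{(t)}$, $i\in K_j$, in a classical table, updates them from the current oracle, and samples classically.

If a cache would exceed $W$ days, or a listing reports more than $k$ elements, the implementation stops querying and holds asset $1$ until the end. The probability of this, or of an error in a subroutine, is $O(1/T)$. The total run time is
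\[
\tilde O\big(T^3W\sqrt n+TW\sqrt{nk}+T^2k\big)=n^{1-\kappa/2+o(1)} .\qedhere
\]
\end{proof}

An event of probability $O(1/T)$ changes the expected regret by $O(1/T)=o(\Rz)$. It therefore suffices to analyze Algorithm~\ref{alg} on the event of Theorem~\ref{thm:conv}.

\subsection{Keeping blocks of days}

\begin{theorem}[Block plan]\label{thm:block}
There is a quantum algorithm that keeps at most $W$ oracles, runs in time $n^{1-\kappa/2+o(1)}$, has transaction cost $O(T^2C)$, and satisfies
\[
\E[LS^*-LS]\le(1+o(1))\,\Fb(\kappa,\alpha)\,\Rz
\]
against every adaptive market.
\end{theorem}
\begin{proof}
Let $B=\lceil T/W\rceil$, $J=[B]$ and $\eta=\eta'=\Fb\sqrt{2L/T}/\sigma$. Set $\tau_j=\min\{jW,T\}$ and $a_{j,t}=\one[t>(j-1)W]$. Since $1\le\Fb^2\le B\le2T/W$, Eq.~\eqref{eq:rates} holds. The cache is contained in the current block of $W$ days, so the plan is feasible.

Fix an asset $i$. Let $j$ be the first scout with $Y_{j,i}\ge H$, or let $j=B$ if there is none. In both cases $i\in K_j^{(T)}$. Each earlier block contributes less than $H$ to $G_i^{(T)}$, and the remaining days contribute $X_{j,i}^{(T)}/\eta$. By Eq.~\eqref{eq:conv},
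\begin{align*}
G_i^{(T)}&\le(j-1)H+(1+O(\beta))\Big(\frac L\eta+\frac{\sigma^2\eta}2\big(T-(j-1)W\big)\Big)\\
&\le(1+O(\beta))\Big(\frac{\Fb^2L}\eta+\frac{\sigma^2\eta T}2\Big)=(1+O(\beta))\,\Fb\,T\Rz .
\end{align*}
This holds for all $i$ at once. The theorem follows from Eq.~\eqref{eq:lin} and Lemma~\ref{lem:impl}.
\end{proof}

\subsection{Keeping a random sample of days}
Under the block plan an asset can enter a watchlist only at the end of a block. We now allow entry on any day, based on a random sample of the whole past. Once an asset has entered, its scout follows it at twice the learning rate.

\begin{theorem}[Reservoir plan]\label{thm:res}
Let $r\ge1/33$. There is a quantum algorithm that keeps at most $W$ oracles, runs in time $n^{1-\kappa/2+o(1)}$, has transaction cost $O(T^2C)$, and satisfies
\[
\E[LS^*-LS]\le(1+o(1))\,F(\kappa,\alpha)\,\Rz
\]
against every oblivious market.
\end{theorem}
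\begin{proof}
Replacing $\kappa$ by $\max\{\kappa,\kappa_0(\alpha)\}$ leaves $F$ unchanged and can only lower the run time. All our estimates are uniform when $\kappa$ is bounded away from $0$. We may thus assume $\kappa\ge\kappa_0(\alpha)\ge\alpha/4$. Put
\[
\eta=\frac1\sigma\sqrt{\frac{2\kappa L}W},\qquad\eta'=2\eta,\qquad\varepsilon=\sigma^2\eta,\qquad M=\lfloor(1-\theta)W\rfloor .
\]
The condition $r\ge1/33$ gives $\sigma^2\le8$, so Eq.~\eqref{eq:rates} holds. We will use the identities
\begin{equation}\label{eq:ident}
\frac{\sigma^2\eta^2W}2=\kappa L,\qquad H=\varepsilon W=\frac{2\kappa L}\eta,\qquad
\varepsilon T+\frac{(1-\kappa)L}{2\eta}=F\,T\Rz .
\end{equation}

\emph{The plan.} For each $\tau\in\{M,\dots,T\}$ there is a scout with deadline $\tau$, which we also call $\tau$. Up to its deadline it has recording probability $M/\tau$ and rate $\eta$. Afterwards it has rate $2\eta$. One further scout $\star$ has deadline $M$, records every day, and always uses the rate $\eta_\star=\max\{\eta,\sqrt{2L/T}/\sigma\}$. We have $\eta_\star\le2\eta$ because $\kappa\ge\alpha/4$. Scout $\star$ has the same deadline and recording probabilities as scout $M$, so (b) holds and $K_\star=K_M$.

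For $t\le M$ the cache has at most $M$ days. For $t>M$, Eq.~\eqref{eq:cache} reads $A_t=\{t\}\cup\{t'<t:\zeta_{t'}\le M/t\}$. Thus $|A_t|-1$ is binomial with mean at most $M$. By Fact~\ref{fact:freed}, it reaches $W$ with probability at most $2e^{-\theta^2W/2}\le2n^{-1/2}$. A union bound over $t$ proves (a), so the plan is feasible.

\emph{The sample is representative.} Fix an asset $i$. Since $\zeta_t$ is drawn after $g^{(t)}$ is determined,
\[
Y_{\tau,i}-\frac M\tau G_i^{(\tau)}=\sum_{t\le\tau}\Big(\xi_{\tau,t}-\frac M\tau\Big)g_i^{(t)}
\]
is a sum of martingale differences. They are bounded by $1/r$, and their conditional variances sum to at most $M/r^2$. We have $H=\Theta(\sqrt{LW})=O(W)$. By Fact~\ref{fact:freed}, the sum exceeds $\beta H$ in absolute value with probability at most $2e^{-\Omega(\beta^2L)}$. This is $T^{-\omega(1)}$, because $\beta^2L\ge\sqrt{L\log T}$. Hence, with probability $1-O(1/T)$, for all $\tau\in\{M,\dots,T\}$,
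\begin{equation}\label{eq:unflag}
Y_{\tau,i}<H\quad\Longrightarrow\quad G_i^{(\tau)}\le\frac\tau M(1+\beta)H=(1+O(\beta))\,\varepsilon\tau .
\end{equation}

\emph{The excess return of $i$.} Assume Eq.~\eqref{eq:conv}, Eq.~\eqref{eq:unflag} and the event in (a). Let $\tau\ge M$ be the first index with $Y_{\tau,i}\ge H$. There are three cases.
\begin{enumerate}[1.]
\item There is no such index. Then $G_i^{(T)}\le(1+O(\beta))\varepsilon T$ by Eq.~\eqref{eq:unflag}.

\item $\tau=M$. Then $i\in K_\star$, and Eq.~\eqref{eq:conv} gives $G_i^{(T)}\le(1+O(\beta))(L/\eta_\star+\sigma^2\eta_\star T/2)$. The choice of $\eta_\star$ ensures $L/\eta_\star\le\sigma^2\eta_\star T/2$. The last bracket is therefore at most $\sigma^2\eta_\star T=\max\{\varepsilon T,T\Rz\}$.

\item $\tau>M$. Eq.~\eqref{eq:unflag} for $\tau-1$ gives $G_i^{(\tau)}\le(1+O(\beta))\varepsilon\tau+1/r$. Since $i\in K_\tau$, Eq.~\eqref{eq:conv} for scout $\tau$ at time $T$ gives
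\[
\eta H+2\eta\big(G_i^{(T)}-G_i^{(\tau)}\big)\le(1+O(\beta))\big(L+\kappa L+2\sigma^2\eta^2(T-\tau)\big).
\]
We insert $\eta H=2\kappa L$, divide by $2\eta$, and use $L/\eta=O(\varepsilon T)$. Adding the bound on $G_i^{(\tau)}$ yields
\[
G_i^{(T)}\le\varepsilon T+\frac{(1-\kappa)L}{2\eta}+O(\beta\varepsilon T+1).
\]
\end{enumerate}
By Eqs.~\eqref{eq:Fprop} and \eqref{eq:ident}, each case gives $G_i^{(T)}\le(1+o(1))FT\Rz$. The excluded events contribute $O(1)$ to the expectation, since $|G_i^{(T)}|\le T/r$. So $\E G_i^{(T)}\le(1+o(1))FT\Rz$, uniformly in $i$. For an oblivious market, the vector $u$ in Eq.~\eqref{eq:lin} is fixed in advance. Taking expectations there and applying Lemma~\ref{lem:impl} completes the proof.
\end{proof}

\subsection{The quantum lower bound}
We regard the input as a matrix $x$ whose row $x_i$ is the history of asset $i$. The state of a unitary algorithm is then a vector-valued function $\psi(x)$. Suppose that the $N$ rows are independent and identically distributed on a finite set. Let $\mathsf E_i$ be the operator that averages such a function over row $i$, and let $\Delta_i=1-\mathsf E_i$. Both are orthogonal projectors for the inner product $\E_x\langle\psi(x),\psi'(x)\rangle$. A query has the form $\sum_i\ket i\bra i\otimes V_i$, where the unitary $V_i$ depends on $x$ only through $x_i$. We also allow additional indices $i$ for which $V_i$ does not depend on $x$.

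The first lemma bounds the sensitivity of a state to rare values of the rows. It lets the algorithm choose, by a measurement, which values count as rare. This freedom is what handles adaptive caches.

\begin{lem}[Sensitivity to rare rows]\label{lem:record}
Let $\psi(x)$ be prepared with $Q$ queries, and let $\{P_D\}_{D\in\mathcal D}$ be a projective measurement that does not depend on $x$. For each $D$, let $f_D$ be a function of one row with values in $[0,1]$ and mean at most $\gamma$. Then
\[
\sum_{D\in\mathcal D}\sum_{i=1}^N\E_x\Big[f_D(x_i)\,\big\|P_D(\Delta_i\psi)(x)\big\|^2\Big]\le6Q\sqrt\gamma+\log|\mathcal D| .
\]
\end{lem}
\begin{proof}
Fix $D$. Let $\mathsf f_i$ denote multiplication by $f_D(x_i)$, and put $\mathsf N_i=\Delta_i\mathsf f_i\Delta_i$ and $\mathsf N^D=\sum_i\mathsf N_i$. The operators $\mathsf N_i$ commute and satisfy $0\preceq\mathsf N_i\preceq1$. We track $\|e^{\mathsf N^D/2}\psi\|$ during the algorithm. It starts at $1$, because the initial state does not depend on $x$. Unitaries that do not depend on $x$ leave it unchanged.

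Since $V_i$ commutes with $\mathsf N_{i'}$ for $i'\ne i$, a query multiplies this norm by at most $\max_i\|e^{\mathsf N_i/2}V_ie^{-\mathsf N_i/2}\|$, where $\mathsf N_i=0$ for the additional indices. We have
\[
\mathsf f_i-\mathsf N_i=\mathsf E_i\mathsf f_i+\Delta_i\mathsf f_i\mathsf E_i,\qquad
\|\mathsf E_i\mathsf f_i\|=\|\mathsf f_i\mathsf E_i\|=(\E f_D^2)^{1/2}\le\sqrt\gamma .
\]
Moreover $V_i$ commutes with $\mathsf f_i$. Hence $\|[\mathsf N_i,V_i]\|\le4\sqrt\gamma$, and
\[
\big\|e^{\mathsf N_i/2}V_ie^{-\mathsf N_i/2}\big\|\le1+\int_0^{1/2}\big\|e^{z\mathsf N_i}[\mathsf N_i,V_i]e^{-z\mathsf N_i}\big\|\,dz\le1+4(\sqrt e-1)\sqrt\gamma\le e^{3\sqrt\gamma}.
\]
It follows that $\langle\psi,e^{\mathsf N^D}\psi\rangle\le e^{6Q\sqrt\gamma}$ for every $D$.

The quantity to be bounded is $\langle\psi,\mathsf M\psi\rangle$ with $\mathsf M=\sum_DP_D\mathsf N^D$. The $P_D$ act on the workspace and the $\mathsf N^D$ act on the input, so $e^{\mathsf M}=\sum_DP_De^{\mathsf N^D}\preceq\sum_De^{\mathsf N^D}$. Jensen's inequality now gives
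\[
\langle\psi,\mathsf M\psi\rangle\le\log\langle\psi,e^{\mathsf M}\psi\rangle\le6Q\sqrt\gamma+\log|\mathcal D| .\qedhere
\]
\end{proof}

Let $\mu,\nu_1,\dots,\nu_T$ be distributions on $\{r,1\}$ with full support, and let $\nu=\nu_1\otimes\dots\otimes\nu_T$. For a set of days $D$ and a row $y$, define the likelihood ratio $R_D(y)=\prod_{t\in D}\nu_t(y_t)/\mu(y_t)$. The next lemma places no bound on the likelihood ratio of the whole row.

\begin{lem}[Hiding an asset]\label{lem:hide}
Let $0\le T_1\le T$, $\Gamma,\Gamma'\ge1$ and $b\ge0$. Suppose that, for $y\sim\nu$,
\[
\Prob[R_D(y)>\Gamma]\le b\ \text{ for all }D\subseteq[T_1]\text{ with }|D|\le W,\qquad
\Prob[R_{[T]\setminus[T_1]}(y)>\Gamma']\le b .
\]
Let the input have $N$ independent rows. A uniformly random row $I$ has law $\nu$, and the others have law $\mu^{\otimes T}$. There may be further assets whose histories are fixed. Then every algorithm that obeys Data Input~\ref{input} and makes at most $Q$ queries satisfies, for every day $t_0$,
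\[
\E\,w_I^{(t_0)}\le2(T+1)(b+2d)+\Big(2Td+\sqrt{\Gamma\Gamma'/N}\Big)^2,\qquad\text{where }d^2=\frac{T(6Q\sqrt\Gamma+\Gamma)}N .
\]
\end{lem}
\begin{proof}
\emph{Unitary form.} Defer all measurements. Write each cache and each portfolio into a register that is afterwards used only as a control. Pad the algorithm so that it makes exactly $Q$ queries after each selection of a cache, and let each query act trivially on days outside the recorded cache. There are then at most $TQ$ queries. Let $\psi(x)$ be the final state. Let $\psi_t(x)$ be the state just after $A_t$ is written, with $\psi_0$ the initial state.

A \emph{schedule} is a possible sequence $S=(A_1,\dots,A_{T_1})$. Let $\Pi_S$ project onto the record $S$, and let $\Pi_{S_t}$ project onto its prefix $S_t=(A_1,\dots,A_t)$. Put $D_t=A_t\cup\{t+1,\dots,T\}$. This is the set of days that have not been dropped by time $t$, and $[T]=D_0\supseteq D_1\supseteq\cdots$. The model gives two properties.
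\begin{enumerate}
\item[(P1)] The state $\psi_t(x)$ depends only on the entries of $x$ from days before $t$.
\item[(P2)] The vector $\Pi_{S_t}\psi(x)$ is obtained from $\Pi_{S_t}\psi_t(x)$ by an isometry that depends only on the entries of $x$ from days in $D_t$.
\end{enumerate}

\emph{Planting on a few days.} From now on, let all $N$ rows of $x$ have law $\mu^{\otimes T}$, let $y\sim\nu$, and let $I$ be uniform, all independently. Let $x^D$ be $x$ with the entry of asset $I$ on day $t$ replaced by $y_t$, for every $t\in D$. The input in the statement is distributed as $x^{[T]}$.

Row $I$ of $x^D$ has density $R_D$ with respect to $\mu^{\otimes T}$. The function $f_D=R_D\one[R_D\le\Gamma]/\Gamma$ has values in $[0,1]$ and mean at most $1/\Gamma$. For every $t$ and every projective measurement $\{P_D\}_{D\subseteq[T]}$, Lemma~\ref{lem:record} therefore gives
\begin{equation}\label{eq:d}
\sum_D\E\Big[\one[R_D(y)\le\Gamma]\,\big\|P_D(\Delta_I\psi_t)(x^D)\big\|^2\Big]\le\frac\Gamma N\Big(\frac{6TQ}{\sqrt\Gamma}+T\log2\Big)\le d^2 .
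\end{equation}
Since $x^D$ and $x^{D'}$ differ only in row $I$, we also have
\begin{equation}\label{eq:delta}
\psi_t(x^D)-\psi_t(x^{D'})=(\Delta_I\psi_t)(x^D)-(\Delta_I\psi_t)(x^{D'}).
\end{equation}

\emph{The hybrids.} Let $\chi_S$ be the indicator of the event that $R_{A_t}(y)\le\Gamma$ for all $t\le T_1$ and $R_{[T]\setminus[T_1]}(y)\le\Gamma'$. For each fixed $S$ we have $\E\chi_S\ge1-(T+1)b$. Define the random vectors
\[
\phi_t=\sum_S\chi_S\,\Pi_S\,\psi(x^{D_t}),\qquad 0\le t\le T_1,
\]
where $D_t$ is determined by $S$. In each branch $S$, the planted entries are thus removed in the order in which that branch drops the days. For a random vector $\phi$, write $\|\phi\|_*=(\E\|\phi\|^2)^{1/2}$.

To compare $\phi_{t-1}$ with $\phi_t$, bound $\chi_S$ by $\chi'=\one[R_{A_{t-1}}(y)\le\Gamma,\ R_{A_t}(y)\le\Gamma]$, which depends on $S$ only through $S_t$. Then sum over all continuations of $S_t$. This gives
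\begin{align*}
\|\phi_{t-1}-\phi_t\|_*^2
&\le\sum_{S_t}\E\Big[\chi'\,\big\|\Pi_{S_t}\big(\psi(x^{D_{t-1}})-\psi(x^{D_t})\big)\big\|^2\Big]\\
&=\sum_{S_t}\E\Big[\chi'\,\big\|\Pi_{S_t}\big(\psi_t(x^{D_{t-1}})-\psi_t(x^{D_t})\big)\big\|^2\Big]\\
&=\sum_{S_t}\E\Big[\chi'\,\big\|\Pi_{S_t}\big(\psi_t(x^{A_{t-1}})-\psi_t(x^{A_t})\big)\big\|^2\Big]\le(2d)^2 .
\end{align*}
The second line uses (P2), as the two inputs agree on the days in $D_t$. The third line uses (P1). For the last inequality, apply Eq.~\eqref{eq:delta} and the triangle inequality. Then apply Eq.~\eqref{eq:d} once to the measurement of $A_{t-1}$ and once to the measurement of $A_t$. Summing over $t$,
\begin{equation}\label{eq:chain}
\|\phi_0-\phi_{T_1}\|_*\le2Td .
\end{equation}

\emph{The truncation removes little.} By (P2) and (P1),
\[
\|\phi_{T_1}\|_*=\Big\|\sum_S\chi_S\Pi_S\psi_{T_1}(x^{A_{T_1}})\Big\|_*\ge\Big\|\sum_S\chi_S\Pi_S\psi_{T_1}(x)\Big\|_*-2d .
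\]
The inequality follows from Eqs.~\eqref{eq:delta} and \eqref{eq:d}, applied to the measurement of $A_{T_1}$ and to the trivial measurement $P_\emptyset=1$. Since $y$ is independent of $x$, the square of the last norm is at least $1-(T+1)b$. With Eq.~\eqref{eq:chain} we obtain $\|\phi_0\|_*\ge1-(T+1)(b+2d)$, and hence
\begin{equation}\label{eq:trunc}
1-\|\phi_0\|_*^2\le2(T+1)(b+2d).
\end{equation}

\emph{The last hybrid.} Let $\hat w_i$ be the diagonal observable that reads $w_i^{(t_0)}$ from its register. It commutes with every $\Pi_S$, and $\sum_i\hat w_i\preceq1$. If $\chi_S=1$, then $R_{D_{T_1}}(y)\le\Gamma\Gamma'$. A change of measure in each branch therefore gives
\begin{equation}\label{eq:last}
\big\|\hat w_I^{1/2}\phi_{T_1}\big\|_*^2\le\frac{\Gamma\Gamma'}N\sum_S\sum_{i=1}^N\E\big\|\hat w_i^{1/2}\Pi_S\psi(x)\big\|^2\le\frac{\Gamma\Gamma'}N .
\end{equation}
The vector $\phi_0$ is the part of the true final state $\psi(x^{[T]})$ on which $\chi_S=1$. Hence
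\[
\E\,w_I^{(t_0)}\le\big(1-\|\phi_0\|_*^2\big)+\big\|\hat w_I^{1/2}\phi_0\big\|_*^2,
\]
and the lemma follows from Eqs.~\eqref{eq:chain}--\eqref{eq:last}.
\end{proof}

A single asset with a small edge is too volatile to serve as the benchmark. We therefore hide $T$ of them and compare with their uniform portfolio.

\begin{theorem}[Lower bound]\label{thm:lower}
For every quantum algorithm that obeys Data Input~\ref{input} and makes at most $n^{1-\kappa/2+o(1)}$ queries, there is an oblivious market on which
\[
\E[LS^*-LS]\ge(1-o(1))\,F(\kappa,\alpha)\,\Rz .
\]
\end{theorem}
\begin{proof}
Let $\mu$ give probability $r/(1+r)$ to the value $1$ and the rest to $r$. It has mean $m=2r/(1+r)$ and variance $\sigma^2m^2$. Given edges $\varepsilon_t\ge0$ with $\max_t\varepsilon_t=o(1)$, define $\nu_t$ by
\[
\frac{\nu_t(z)}{\mu(z)}=1+\frac{\varepsilon_t}{\sigma^2}\Big(\frac zm-1\Big).
\]
Then $\nu_t$ has mean $m(1+\varepsilon_t)$. Under $\nu_t$, the logarithm of this ratio is $O(\varepsilon_t)$ and has mean $\varepsilon_t^2/(2\sigma^2)+O(\varepsilon_t^3)$. By Fact~\ref{fact:hoeff}, for constants $0\le c<c'$,
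\begin{equation}\label{eq:tail}
\sum_{t\in D}\frac{\varepsilon_t^2}{2\sigma^2}\le cL\quad\Longrightarrow\quad\Prob_{y\sim\nu}\big[R_D(y)>n^{c'}\big]\le n^{-\Omega(1)} .
\end{equation}

Fix $\delta\in(0,1)$. We choose the edges as follows.
\begin{itemize}
\item If $\kappa\le\kappa_0(\alpha)$, let $T_1=0$ and $\varepsilon_t=(1-\delta)\sigma\sqrt{2L/T}$. Take $\Gamma=1$ and $\Gamma'=n^{1-\delta}$.
\item If $\kappa>\kappa_0(\alpha)$, let $s=\lfloor(1-\kappa)W/(4\kappa)\rfloor$. Then $s\le T$ because $\kappa\ge\alpha/4$. Also $s=0$ if $\kappa=1$, and $s=\Theta(W)$ otherwise. Let $T_1=T-s$ and
\[
\varepsilon_t=(1-\delta)\sigma\sqrt{2L}\cdot
\begin{cases}\sqrt{\kappa/W},&t\le T_1,\\ \sqrt{(1-\kappa)/s},&t>T_1.\end{cases}
\]
Take $\Gamma=n^{(1-\delta)\kappa}$ and $\Gamma'=n^{1-\kappa+\delta\kappa/2}$.
\end{itemize}
In both cases $\max_t\varepsilon_t=o(1)$, and substitution gives
\begin{equation}\label{eq:sum}
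\sum_{t=1}^T\varepsilon_t=(1-\delta+o(1))\,F\,T\Rz .
\end{equation}
By Eq.~\eqref{eq:tail}, the hypotheses of Lemma~\ref{lem:hide} hold with $b=n^{-\Omega(1)}$. For $N=n-T+1$ and $Q\le n^{1-\kappa/2+o(1)}$, both $d^2$ and $\Gamma\Gamma'/N$ are at most $n^{-\delta\kappa/2+o(1)}$.

Choose distinct assets $I_1,\dots,I_T$ uniformly at random, and let $\mathcal I$ be the set of them. Give each of these an independent history with law $\nu$, and give each other asset an independent history with law $\mu^{\otimes T}$. Condition on the indices and histories of all planted assets except $I_\ell$. The remaining input is as in Lemma~\ref{lem:hide}, so $\E w^{(t)}_{I_\ell}\le n^{-\Omega(1)}$. As $T=n^{o(1)}$, we also have $\E\sum_{i\in\mathcal I}w_i^{(t)}\le n^{-\Omega(1)}$, uniformly in $t$.

Given $\mathcal I$, the vector $\rho^{(t)}$ is independent of $w^{(t)}$. By Jensen's inequality and $\log(1+z)\le z$,
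\[
\E\log\big(w^{(t)}\cdot\rho^{(t)}\big)\le\log m+\varepsilon_t\,\E\sum_{i\in\mathcal I}w_i^{(t)}=\log m+o(1)\,\varepsilon_t .
\]
Let $u$ be uniform on $\mathcal I$. Then $u\cdot\rho^{(t)}$ lies in $[r,1]$, has mean $m(1+\varepsilon_t)$, and has variance $O(1/T)$. The second derivative of the logarithm is bounded on $[r,1]$, so
\[
\E\log\big(u\cdot\rho^{(t)}\big)\ge\log m+\log(1+\varepsilon_t)-O(1/T).
\]
Subtracting, averaging over $t$ and using Eq.~\eqref{eq:sum} gives $\E[LS^*-LS]\ge(1-\delta-o(1))F\Rz$.

The probability that on some day no price relative equals $1$ is $e^{-\Omega(n)}$. Hence the same bound holds for some fixed sequence with $\max_i\rho_i^{(t)}=1$ for all $t$. Since $\delta$ was arbitrary, the theorem follows.
\end{proof}

Theorems~\ref{thm:block}--\ref{thm:lower} combine as follows.

\begin{corollary}[Optimal tradeoff]\label{cor}
Consider quantum algorithms that keep at most $W$ oracles, and their worst-case expected regret over oblivious markets.
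\begin{enumerate}[(i)]
\item The optimal regret in time $n^{1-\kappa/2+o(1)}$ is $(1+o(1))F\Rz$ if $r\ge1/33$ or $W=o(T)$. In all cases it lies between $(1-o(1))F\Rz$ and $(\sqrt2+o(1))F\Rz$. This range, and the exact value for $W=o(T)$, also hold for adaptive markets.
\item Run time $n^{1/2+o(1)}$ forces regret at least $(1-o(1))\,\sigma\sqrt{2(\log n)/W}$, which is the optimal regret for a horizon of only $W$ days.
\item Regret $O(\sqrt{(\log n)/T})$ is attainable in time $n^{1-\Omega(1)}$ if and only if $W=\Omega(T)$.
\item Let $r\ge1/33$, and let $W/T$ tend to a constant $\alpha\in(0,1]$. The smallest run time exponent compatible with regret $(1+o(1))\Rz$ is
\[
1-\frac{\alpha}{2(2-\sqrt\alpha)^2}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
By Eq.~\eqref{eq:Fprop}, we have $\Fb\le\sqrt2F$ always, and $\Fb\le(1+o(1))F$ when $\alpha\to0$. This gives (i). Part (ii) is the case $\kappa=1$, where $F=\sqrt{T/W}$; the value for horizon $W$ follows from Theorems~\ref{thm:block} and \ref{thm:lower} with $T=W$. Part (iii) holds because $F=\Theta(\sqrt{T/W})$ for every fixed $\kappa$. Part (iv) holds because $F$ is continuous and equals $1$ exactly when $\kappa\le\kappa_0(\alpha)$.
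\end{proof}

\section{Discussion and conclusion}
The long oracle history used by Lim and Rebentrost is necessary. At their regret, any polynomial speedup in $n$ requires a constant fraction of all oracles to be available at once. Neither a large coherent workspace nor an adaptive choice of the cache removes this requirement. Keeping half of the oracles permits the optimal regret in time about $n^{0.85}$, and keeping a quarter permits it in time $n^{17/18+o(1)}$.

For $W=o(T)$ the tradeoff has a simple form. The optimal regret is $\varepsilon=(1+o(1))\sigma\sqrt{2\kappa(\log n)/W}$. Solving for $\kappa$ shows that regret $\varepsilon$ costs time
\[
n^{1+o(1)}\exp\Big(-\frac{W\varepsilon^2}{4\sigma^2}\Big),
\]
until this reaches $n^{1/2+o(1)}$. The speedup is thus the square root of the likelihood ratio that one full cache provides for an asset with edge $\varepsilon$. Lemma~\ref{lem:hide} does not involve the logarithmic objective, so it also applies to best arm identification with the reusable oracles of Ref.~\cite{BKS} when those oracles expire.

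Three questions remain open. First, when $W=\Theta(T)$, our bounds leave a gap of at most $\sqrt2$ for adaptive markets and for $r<1/33$. The reservoir plan needs a benchmark that is fixed in advance, and Lemma~\ref{lem:mix} needs $\sigma^2\le8$ in order to mix the rates $\eta$ and $2\eta$. Second, both the algorithms and the lower bound lose factors polynomial in $T$, so the tradeoff may differ when $T$ is a large power of $n$. Third, our unit of storage is the oracle of a whole day. A memory that keeps different days for different assets would require a separate analysis.

\appendix
\section{Useful inequalities}\label{app}

\begin{fact}[Hoeffding's inequality]\label{fact:hoeff}
If $Z$ is a sum of independent random variables whose ranges have lengths $c_1,\dots,c_k$, then $\Prob[|Z-\E Z|\ge a]\le2\exp\big(-2a^2/\sum_ic_i^2\big)$ for every $a>0$.
\end{fact}

\begin{fact}[Freedman's inequality \cite{Freedman}]\label{fact:freed}
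Let $Z$ be a sum of martingale differences that are at most $c$ in absolute value and whose conditional variances sum to at most $v$. Then $\Prob[|Z|\ge a]\le2\exp\big(-a^2/(2v+2ca/3)\big)$ for every $a>0$.
\end{fact}

\begin{fact}[Ville's inequality]\label{fact:ville}
A nonnegative supermartingale $(Z_t)$ satisfies $\Prob[\max_tZ_t\ge a]\le\E Z_0/a$ for every $a>0$.
\end{fact}

\begin{fact}[Kantorovich's inequality]\label{fact:kant}
A random variable $Z$ with values in $[a,b]\subset(0,\infty)$ satisfies $\E[Z]\,\E[1/Z]\le1+(b-a)^2/(4ab)$.
\end{fact}

\end{document}
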